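# Counting Benders' cuts for sampled joint chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many cuts the Benders' method of Adam, Branda, Heitsch and Henrion needs for a joint chance constraint with $S$ independent scenarios. The numbers $n$ of variables and $K$ of random constraints are fixed, and master problems are solved globally. For nondegenerate problems with a random right-hand side, increasing costs and an interior solution, the method adds at least $S^{(n-1)/3-o(1)}$ cuts if the regularization parameter is doubled and each stage is run to its end. A small change of the cuts removes this growth. Assume that the constraints are Lipschitz, that pairs of their values have bounded densities, and that the costs and the risk level are randomly perturbed. Then, with any prescribed probability, $O(\log S)$ modified cuts solve a feasible sampled problem exactly. An example shows that this order is optimal. Under the same assumptions and bounded marginal densities, we also compute the cheapest p-efficient point of the sample in $O(S)$ operations. This covers the design of tree gas networks whose loads have a bounded density and stay in a compact positive range.

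**Keywords:** Chance constrained programming; Benders decomposition; Sample approximation; Smoothed analysis; Gas networks.

**AMS classification:** 90C15, 90C26, 90C60.

## 1 Introduction

A joint chance constraint asks that several random inequalities hold simultaneously with probability at least $1-\varepsilon$. This probability is seldom available in closed form, so the distribution is commonly replaced by a sample [17]. An accurate model needs many scenarios. It is therefore important to know how the effort of solving it grows with their number $S$.

Exact methods mostly use one binary variable per scenario, together with mixing inequalities [18], decomposition [16], quantile cuts [27] or, recently, intersection cuts [21]; see the survey [14]. Smoothing and difference-of-convex methods [7, 15, 22] scale better, but they compute stationary points or local minima.

For a random right-hand side, a basic task is to find the cheapest p-efficient point [8, 23]. This is NP-hard when the dimension $n$ is part of the input [18]. For fixed $n$, direct enumeration examines $O(S^{n-1})$ candidates. The related search for the smallest planar rectangle containing a given number of points is unlikely to admit a truly subquadratic algorithm in the worst case [6].

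Extending [1], Adam, Branda, Heitsch and Henrion [2] regularized the sampled problem and eliminated the scenario variables by nonlinear Benders' cuts. Each cut selects one constraint in every scenario violated at the current point. They proved finite termination by counting the possible cuts, which gives a bound exponential in $S$. On their larger gas network, the number of master problems rose from about 570 to about 3000 as $S$ went from 100 to 10000. They suggested that the cuts approximate the feasible set less well for large $S$.

This leads to our question: *how many such cuts does the method generate, and how many are really needed?* We are not aware of an earlier answer. For fixed dimensions and independent scenarios, we obtain the following.

- The cuts of [2], used with global master solves, a doubling regularization parameter and exactly solved stages, number at least $S^{(n-1)/3-o(1)}$. This holds for the nondegenerate right-hand side problems of Assumption 2 (Theorem 2).
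- We complete each cut by selecting a constraint in the satisfied scenarios too. Under a bound on pair densities and a random perturbation of the costs and the risk level, $O(\log S)$ completed cuts solve a feasible sampled problem exactly, with any prescribed probability (Theorem 1). No convexity, differentiability or constraint qualification is needed.
- On an explicit family of instances, no choice of either kind of cuts succeeds with fewer than $2^{n/2-o(n)}\log S$ of them (Theorem 3).
- Under the same perturbation and bounded one- and two-dimensional marginal densities, the cheapest p-efficient point is found in $O(S)$ operations with any prescribed probability (Theorem 4). This applies to the gas network problem of [2] with suitably truncated loads (Corollary 1).

Several ideas come from elsewhere. It is noted in [2, Appendix C] that cuts involving all scenarios are essentially the strongest, but there they arise only at points which violate every scenario. That second-order bounds prevent clustering around a minimizer is known in global optimization [9]. Random parameters are used to obtain regularity in [25] and to isolate optimal solutions in [3]. Our growth estimate is a quantitative relative of the parabolic Alexandrov theorem [13]. Leaving out scenarios is a classical device [10], and the exponent $1/3$ reflects cube root asymptotics [12]. Unions of orthants become separable on cells that avoid their faces of codimension two, which is the idea behind [20].

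Section 2 introduces the cuts and states the three bounds on their number. Section 3 gives the linear-time method, and Section 4 applies it to gas networks. The longer proofs are collected in the Appendix.

## 2 Methodology and Algorithms

We study the problem

$$
\begin{aligned}
&\underset{x\in X}{\text{minimize}}\ f(x)\\
&\text{subject to } \mathbb P\big(g_1(x,\xi)\le0,\dots,g_K(x,\xi)\le0\big)\ge1-\varepsilon .
\end{aligned}\tag{1}
$$

The set $X\subset[0,1]^n$ is nonempty and compact, $f$ is continuous, and each $g_k$ is continuous in $x$ and measurable in $\xi$. We put $G=\max_kg_k$. We write $|\cdot|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $\vee,\wedge$ for the componentwise maximum and minimum. Positive constants $C,\gamma$ may change from line to line. They never depend on $S$ or on the parameters $t,\delta,\eta$ below.

### 2.1 Sampled and regularized problem

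Let $\xi_1,\dots,\xi_S$ be independent copies of $\xi$, where $S\ge2$. Let $\pi_t$ be the exponential distribution with rate $t$, and let $\pi_\infty$ be the unit mass at zero. Put $\ell_t(z)=\pi_t(\{s:s<z\})$. Thus $\ell_t(z)=\max\{0,1-e^{-tz}\}$, and $\ell_\infty$ is the indicator of $z>0$. For $t\in(0,\infty]$ consider

$$
\underset{x\in X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad V_t(x):=\frac1S\sum_{i=1}^S\ell_t(G(x,\xi_i))\le\varepsilon. \tag{2}
$$

For $t=\infty$ this is the sample approximation of (1). For finite $t$ it is the regularized problem [2, (8)] after elimination of the auxiliary variables. Here we use the regularizer $\phi_t$ of [2, (10)], which equals $e^{-tz}$ for $z\ge0$ and exceeds one for $z<0$. The function $V_t$ is lower semicontinuous in $x$ and nondecreasing in $t$.

### 2.2 Original and completed cuts

Given $\hat x\in X$, choose $\hat k_i\in\arg\max_kg_k(\hat x,\xi_i)$ for each $i$. The *original cut* [2, (17)] is

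$$
\frac1S\sum_{i:\,G(\hat x,\xi_i)>0}\Big(1-\phi_t\big(g_{\hat k_i}(x,\xi_i)\big)\Big)\le\varepsilon. \tag{3}
$$

We define the *completed cut* as

$$
V_t^{\hat x}(x):=\frac1S\sum_{i=1}^S\ell_t\big(g_{\hat k_i}(x,\xi_i)\big)\le\varepsilon. \tag{4}
$$

Both left-hand sides are at most $V_t(x)$, with equality at $x=\hat x$. Hence both cuts are valid for (2), also for all larger parameters, and both remove an infeasible $\hat x$. Constructing either one takes the same $SK$ function evaluations. For $t=\infty$, cut (4) is an individual chance constraint.

**Algorithm 2.1** (with cuts (3), this is Algorithm 3.1 of [2])

*Input:* parameters $0<t^1<t^2<\dots\le\infty$ and tolerances $\delta^l\ge0$. Start with $l=1$ and no cuts.

1. Find a global minimizer $\hat x$ of $f$ over $X$ subject to all cuts added so far. Stop if this *master problem* is infeasible.
2. If $V_{t^l}(\hat x)>\varepsilon+\delta^l$, add the cut at $\hat x$ with $t=t^l$ and go to 1.
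3. If $V_\infty(\hat x)\le\varepsilon$ or $t^l$ is the last parameter, return $\hat x$. Otherwise increase $l$ and go to 1.

The iterations with one value of $l$ form a *stage*. Cuts from earlier stages are kept unchanged. Every stage ends, since it has finitely many possible cuts and none is added twice.

### 2.3 Number of completed cuts

**Assumption 1.**

(a) Each $g_k(\cdot,\xi)$ is Lipschitz on $X$ with a measurable modulus $L(\xi)$. There is $\Gamma$ such that, for all $k\ne l$, $x\in X$, $s\ge0$ and $r>0$,
$$
\mathbb P\big(|g_k(x,\xi)-s|\le L(\xi)r,\ |g_l(x,\xi)-s|\le L(\xi)r\big)\le\Gamma r^2.
$$

(b) We have $f(x)=f_0(x)+c^\top x$ with a fixed continuous $f_0$. The pair $(c,\varepsilon)\in\mathbb R^n\times(0,1)$ is random and independent of the sample. It has a bounded density with bounded support.

Part (a) holds if $L$ is constant and the pairs $(g_k(x,\xi),g_l(x,\xi))$ have uniformly bounded densities. Part (b) holds if given costs and a given risk level are perturbed uniformly within a fixed, arbitrarily small box.

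The key property of (4) is that its expected error is of second order. A *cube of level $j$* is one of the $2^{jn}$ closed dyadic subcubes of $[0,1]^n$ with side $r=2^{-j}$. For each such cube $Q$ meeting $X$, fix $z_Q\in Q\cap X$ and define

$$
a_Q(\xi)=\pi_t\big(\{s:\ |g_k(z_Q,\xi)-s|\le3L(\xi)r\text{ for at least two indices }k\}\big),\qquad A(Q)=\frac1S\sum_{i=1}^Sa_Q(\xi_i).
$$

**Lemma 1.** *Let Assumption 1(a) hold and let $Q$ have level $j$. Then $\mathbb E\,a_Q(\xi)\le\Gamma_04^{-j}$ with $\Gamma_0=5K^2\Gamma$. For all $\hat x,x\in Q\cap X$ and all $i$,*

$$
0\le\ell_t(G(x,\xi_i))-\ell_t(g_{\hat k_i}(x,\xi_i))\le a_Q(\xi_i). \tag{5}
$$

*In particular, $V_t(x)\le V^{\hat x}_t(x)+A(Q)$.*

*Proof.* The first claim follows from Fubini's theorem and a union bound over pairs. For the second, omit $\xi_i$, write $k=\hat k_i$, and let $g_l(x)=G(x)$. The difference in (5) is the $\pi_t$-measure of $[g_k(x),g_l(x))$. If $s$ lies in this interval, then $k\ne l$ and

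$$
g_k(x)\le s<g_l(x)\le g_l(\hat x)+Lr\le g_k(\hat x)+Lr\le g_k(x)+2Lr.
$$

So both $g_k(z_Q)$ and $g_l(z_Q)$ are within $3Lr$ of $s$. □

**Theorem 1.** *Let Assumption 1 hold. There is $C$ such that the following is true for every $S\ge2$, $t\in(0,\infty]$ and $\eta\in(0,\frac12)$. With probability at least $1-\eta$, either (2) is infeasible, or every stage of Algorithm 2.1 with parameter $t$, tolerance $\delta$ and completed cuts has these properties:*

1. *If $C\log(1/\eta)/S\le\delta\le1$, it adds at most $C\eta^{-n}\log(2/\delta)$ cuts.*
2. *If $t=\infty$ and $\delta=0$, it adds at most $C\eta^{-n}\log S+\eta^{-C}$ cuts and ends at a global minimum of the sampled problem.*

The bounds do not depend on the cuts inherited from earlier stages, and one may start directly with $t^1=\infty$. Thus, for the purpose of optimization, the joint chance constraint can be replaced by $O(\log S)$ individual ones.

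### 2.4 Lower bounds

In this part $f$ and $\varepsilon$ are deterministic. We denote by $\xi^k$ the components of $\xi$ and by $F$ its distribution function.

**Assumption 2.** We have $K=n\ge2$, $X=[0,1]^n$ and $g_k(x,\xi)=\xi^k-x_k$. The function $f$ is $C^2$ with positive partial derivatives on $X$. Problem (1) has a unique solution $\bar x$, which lies in the interior of $X$. Near $\bar x$ the function $F$ is $C^2$. For some $\lambda>0$ we have $\nabla f(\bar x)=\lambda\nabla F(\bar x)$, and $\nabla^2(f-\lambda F)(\bar x)$ is positive definite on $\nabla F(\bar x)^\perp$.

The last requirement is the usual second-order sufficient condition.

**Theorem 2.** *Let Assumption 2 hold, and let $t=t_S\to\infty$ with $t=o((S/\log S)^{2/3})$. Run Algorithm 2.1 with the original cuts. Suppose that $t/2$ and $t$ are consecutive parameters, both with tolerance $o(1/t)$. Then, with probability tending to one, the algorithm reaches the stage with parameter $t$ and adds at least $\gamma t^{(n-1)/2}$ cuts in it.*

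Take the rule $t^{l+1}=2t^l$ of [2], with a fixed $t^1$, no last parameter and zero tolerances. Applying the theorem to the largest parameter below $S^{2/3}/\log S$ gives at least

$$
\gamma\,S^{(n-1)/3}(\log S)^{-(n-1)/2}
$$

cuts. This concerns the algorithm as stated. The implementation in [2] uses a local solver and caps the number of cuts in the intermediate stages, so the theorem does not describe its exact counts.

We next show that the logarithm in Theorem 1 is unavoidable. Call an inequality $\sum_kb_k(x_k)\le\varepsilon$ a *separable cut* if its left-hand side is at most $V_\infty(x)$ on $X$. When $g_k=\xi^k-x_k$, this class contains (3) and (4) for all $t$ and all choices of the indices $\hat k_i$. It also contains their convex combinations.

**Theorem 3.** *Let $K=n\ge2$, $X=[0,1]^n$, $g_k=\xi^k-x_k$ and $f(x)=c^\top x$ with $c>0$. Let the $\xi^k$ be independent with density $2s$ on $[0,1]$, and suppose that*

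$$
\bar x_k:=(1-\varepsilon)^{1/(2n)}(c_1\cdots c_n)^{1/n}/c_k<1\quad\text{for all }k.
$$

*There are integers $B_n\ge1$, depending only on $n$, with $B_n=2^{n/2-o(n)}$ and the following property. With probability tending to one as $S\to\infty$, every family of separable cuts whose master problem has the same optimal value as the sampled problem has at least $\frac1{10}B_n\log_2S$ members.*

These instances satisfy Assumptions 1(a) and 2, and their parameters $(c,\varepsilon)$ form an open set. So all three theorems apply to them. The number of completed cuts has the optimal order $\log S$, while the number of original cuts is polynomial.

## 3 Numerical method for a random right-hand side

Theorem 1 counts master problems, and these are nonconvex. We now bound the total work. Let $t=\infty$, $X=[0,1]^n$, $g_k=\xi^k-x_k$ and $f(x)=c^\top x$ with $c>0$. The method uses a single separable constraint on each cube and optimizes over it by dynamic programming.

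### 3.1 Bounds for a fixed cube

Let $Q=\prod_k[l_k,l_k+r]$. A scenario is *lost* if $\xi_i^k>l_k+r$ for some $k$. For any other scenario, call $k$ *active* if $\xi_i^k>l_k$. Scenarios with no active index hold throughout $Q$. Those with at least two are *ambiguous*.

Let $d$ and $a$ be the numbers of lost and ambiguous scenarios. Let $\mathcal L_k$ list the values $\xi_i^k$ of the scenarios whose only active index is $k$. Fix an integer $\Delta\ge1$. For $m=0,\dots,\lceil|\mathcal L_k|/\Delta\rceil$, let $x_k(m)$ be the least point of $[l_k,l_k+r]$ exceeded by at most $m\Delta$ members of $\mathcal L_k$. Define

$$
\Psi_Q(b)=\min\Big\{\sum_kc_kx_k(m_k):\ \Delta\sum_km_k\le b\Big\}, \tag{6}
$$

where $\min\emptyset=\infty$. Given sorted lists, this value and a minimizer are found by $n-1$ successive $(\min,+)$-convolutions. This takes $O((1+\max_k|\mathcal L_k|/\Delta)^2)$ operations. Put

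$$
\underline f_Q=\Psi_Q(\varepsilon S-d+n\Delta),\qquad \overline f_Q=\Psi_Q(\varepsilon S-d-a),\qquad e_Q=(a+n\Delta)/S.
$$

**Lemma 2.**

1. *We have $\underline f_Q\le f(x)$ for all feasible $x\in Q$. If $\underline f_Q$ is finite, it is the cost of a point of $Q$ with $V_\infty\le\varepsilon+e_Q$.*
2. *We have $\overline f_Q\le f(x)$ for all $x\in Q$ with $V_\infty(x)\le\varepsilon-e_Q$. If $\overline f_Q$ is finite, it is the cost of a feasible point.*

*Proof.* Let $x\in Q$, and let $x_k$ be exceeded by $n_k$ members of $\mathcal L_k$. Then

$$
d+\sum_kn_k\le SV_\infty(x)\le d+a+\sum_kn_k.
$$

For $m_k=\lceil n_k/\Delta\rceil$ we have $x_k(m_k)\le x_k$ and $\Delta\sum_km_k\le SV_\infty(x)-d+n\Delta$. This proves the first sentence of each part. The second sentences follow from the upper estimate above, applied to the minimizers in (6). □

### 3.2 Algorithm summary and complexity analysis

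**Algorithm 3.1**

1. If $V_\infty(\mathbf 1)>\varepsilon$, report infeasibility. Otherwise bucket sort the values $\xi_i^k\in(0,1]$ for each $k$. Retain the cube $[0,1]^n$ and set $U=\infty$.
2. For $j=1,\dots,\lfloor\log_4S\rfloor$:
   - split every retained cube into its $2^n$ subcubes of level $j$;
   - compute $\underline f_Q$ and $\overline f_Q$ for these subcubes with $\Delta=\lceil4^{-j}S\rceil$;
   - replace $U$ by the minimum of $U$ and all these $\overline f_Q$;
   - retain only the subcubes for which $\underline f_Q$ is finite and at most $U$.
3. For every retained cube and every subset $I$ of its ambiguous scenarios, evaluate (6) with $\Delta=1$ and $b=\varepsilon S-d-a+|I|$. In doing so, replace each $x_k(m)$ by the maximum of $x_k(m)$ and the values $\xi_i^k$, $i\in I$.
4. Return the cheapest point found in step 3.

We count arithmetic operations, comparisons and roundings of real numbers at unit cost.

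**Theorem 4.** *Algorithm 3.1 always returns a global minimum of the sampled problem or correctly reports infeasibility. Suppose that all one- and two-dimensional marginals of $\xi$ have bounded densities, and that Assumption 1(b) holds with $f_0=0$ and $c>0$. Then, for every $\eta\in(0,\frac12)$, it uses at most $\eta^{-C}S$ operations with probability at least $1-\eta$.*

The dimension enters the constant, but not the exponent of $S$. The algorithm needs neither $\eta$ nor the density bounds.

## 4 Application to gas network design problem

We recall the model of [2, Section 4.1], which rests on [11]. Gas enters a tree at its root and is withdrawn at all other nodes according to a random load vector $\zeta$. The flow $q_e$ on edge $e$ is the total load downstream of $e$. With coefficients $\Phi_e>0$, let $h_k$ be the sum of $\Phi_eq_e^2$ over the path from the root to node $k$. Given lower pressure bounds $p_k^{min}\ge0$, put

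$$
\nu_k=\max_j\big\{(p_j^{min})^2+h_j\big\}-h_k.
$$

The upper pressure bounds $p^{max}\ge0$ are chosen by solving

$$
\text{minimize }c^\top p^{max}\quad\text{subject to}\quad\mathbb P\big((p_k^{max})^2\ge\nu_k\text{ for all nodes }k\big)\ge1-\varepsilon. \tag{7}
$$

For bounded loads, choose $P>0$ such that $\xi^k:=(\sqrt{\nu_k}-p_k^{min})/P\in[0,1]$ for all $k$. The substitution $x_k=(p_k^{max}-p_k^{min})/P$ brings (7) to the form of Section 3. Since $c>0$, no optimal solution is lost by requiring $x\in[0,1]^n$.

The variable $\xi^k$ may have an atom at zero. Whenever $\xi^k=0$, we replace it by an independent uniform variable on $[-1,0]$. This does not change which scenarios hold at any $x\in[0,1]^n$.

**Corollary 1.** *Fix a tree network. Let $\zeta$ have a bounded density with compact support in the open positive orthant, and let $(c,\varepsilon)$ be as in Theorem 4. Then, with any prescribed probability below one, the sampled version of (7) in the above form is solved exactly by $O(\log S)$ completed cuts, and also in $O(S)$ operations by Algorithm 3.1.*

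*Proof.* The sampled problem is feasible at $x=\mathbf 1$. It remains to bound the marginal densities.

The map $\zeta\mapsto q$ is a linear bijection, and the flows are bounded away from zero. So $z=(q_e^2)_e$ has a bounded density with compact support. Almost surely the maximum defining $\nu_k$ is attained at a unique node $j$. We restrict to the event that this is a given node.

On this event, $\xi^j$ is the independent uniform variable. For $k\ne j$ we have $\nu_k=(p_j^{min})^2+h_j-h_k>(p_k^{min})^2$. Here $h_j-h_k$ is a linear form in $z$ whose support is the path between $j$ and $k$. Distinct nodes $k,l\ne j$ give distinct nonempty supports, and hence linearly independent forms. Therefore the laws of $\nu_k$ and $(\nu_k,\nu_l)$, restricted to the event, have bounded densities.

Taking square roots of bounded variables preserves this property. We sum over $j$ and apply Theorems 1 and 4. □

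The corollary covers nondegenerate Gaussian and log-normal loads truncated to a compact positive box. It does not cover the untruncated Gaussian loads or the quasi-Monte Carlo samples in the experiments of [2].

## Conclusions

The cuts of [2] ignore the scenarios that are satisfied at the current point. Including them changes the number of cuts from polynomial to logarithmic in the sample size, for fixed dimensions and under the stated assumptions. The logarithmic order is optimal. For a random right-hand side, the same second-order estimate gives an exact linear-time method. Our upper bounds need randomly perturbed parameters, and their constants grow quickly with $n$. Theorem 3 shows that an exponential factor in the number of cuts cannot be avoided. We have not tested the methods numerically.

## A Quadratic growth for perturbed problems

The following estimate does not use the structure of chance constraints. Let $V:X\to[0,1]$ be lower semicontinuous. Put $\operatorname{val}(e)=\min\{f(x):x\in X,\ V(x)\le e\}$, with $\min\emptyset=\infty$, and

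$$
N(u)=\{x\in X:\ f(x)\le\operatorname{val}(\varepsilon-u),\ V(x)\le\varepsilon+u\}.
$$

**Lemma 3.** *Let Assumption 1(b) hold and let $V$ be deterministic. There is $C$, independent of $V$, such that for every $M\ge3$ the following has probability at least $1-C/M$: either $\operatorname{val}(\varepsilon)=\infty$, or*

$$
\operatorname{diam}N(u)\le M\sqrt u\quad\text{for all }u>0. \tag{8}
$$

*Proof.* Let $[-R,R]^n$ contain the support of $c$. Put $e_0=\min_XV$ and $T=M/3$. Fix $k$ and all costs except $c_k$. For $e\ge e_0$, let $v(a,e)$ be the optimal value at level $e$ when $c_k=a$. This function is concave in $a$ with slopes in $[0,1]$, and it is nonincreasing in $e$.

Hence $\mu_e=-\partial_a^2v(\cdot,e)$ is a nonnegative measure of mass at most one. The measure $\mu(da,de)=\mu_e(da)\,de$ on $\mathbb R\times[e_0,3]$ has mass at most three. For $|a|\le R$, the nonnegative measure $\sigma_a=-\partial_ev(a,\cdot)$ on $(e_0,\infty)$ has mass at most $\max_Xf-\min_Xf\le C$.

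Call $(a,e)\in[-R,R]\times[e_0,1]$ *good* if $e>e_0+T^{-2}$ and, for all $s>0$,

$$
\sigma_a([e-2s^2,e+2s^2])\le Ts^2,\qquad \mu\big([a-s,a+s]\times[e-2s^2,e+2s^2]\big)\le Ts^3.
$$

The rectangles are the balls of the metric $\max\{|a-a'|,\sqrt{|e-e'|/2}\}$. They have area $8s^3$, so Lebesgue measure is doubling. By the Hardy–Littlewood inequality [26, Chapter I], the maximal function of a finite measure of mass $m$ exceeds $T$ on a set of Lebesgue measure at most $Cm/T$. We apply this to each $\sigma_a$ and to $\mu$. The pairs that are not good thus have area at most $C/T$.

Let $(c_k,\varepsilon)=(a,e)$ be good and let $u=s^2$. Take $x,x'\in N(u)$ and put $w=x'_k-x_k$. If $s>1/T$, then $w\le1\le Ts$. Otherwise take any $e'\in[e+u,e+2u]$. Both points are feasible at level $e'$, so

$$
v(a+s,e')+v(a-s,e')\le f(x)+sx_k+f(x')-sx_k'\le2v(a,e-u)-sw.
$$

Consequently,

$$
\begin{aligned}
sw&\le2\big[v(a,e-u)-v(a,e')\big]+\big[2v(a,e')-v(a+s,e')-v(a-s,e')\big]\\
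&\le2Ts^2+s\,\mu_{e'}([a-s,a+s]).
\end{aligned}
$$

We average over $e'$, which ranges over an interval of length $s^2$. This gives $sw\le3Ts^2$, that is, $w\le M\sqrt u$. Finally, integrate over the other costs, use the bound on the density of $(c,\varepsilon)$, and sum over $k$. □

## B Proofs

### B.1 Upper bounds

We take $V=V_t$ in the definition of $N(u)$ and set

$$
\kappa=48\Gamma_0+4n,\qquad u_j=\kappa4^{-j}.
$$

Lemma 1 controls the error on a fixed cube, but the cubes near the optimum depend on the sample. The next lemma deals with this dependence down to a bounded number of scenarios.

**Lemma 4.** *Let Assumption 1 hold and let $\eta\in(0,\frac12)$. There are $M\le C/\eta$ and $H\in[\kappa,C\log(1/\eta)]$ such that the following has probability at least $1-\eta$. Either (2) is infeasible, or for every $j\ge0$ with $u_jS\ge H$:*

1. *at most $(M\sqrt\kappa+2)^n$ cubes of level $j$ meet $N(u_j)$;*
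2. *each of them satisfies $A(Q)\le u_j/8$.*

*Proof.* Let $\mathcal G$ be the event that (2) is feasible and (8) holds. We apply Lemma 3 conditionally on the sample. For a suitable $M\le C/\eta$, the probability that (2) is feasible and $\mathcal G$ fails is at most $\eta/2$. On $\mathcal G$ the set $N(u_j)$ has diameter at most $M\sqrt\kappa\,2^{-j}$, which gives part 1.

Let $H\ge\max\{16,\kappa\}$ and fix $j$ with $u_jS\ge H$. We may assume $u_j<8$, because $A(Q)\le1$. Put $b=u_jS/16$ and $q=\lfloor b\rfloor$, so that $1\le q\le S$.

For an ordered tuple $I$ of $q$ distinct indices, delete the terms with $i\in I$ from $V_t$, keeping the factor $1/S$. Let $x^I$ be a measurable choice of a minimizer of the resulting problem [24, Theorem 14.37], or a fixed point of $X$ if there is none. We choose it as a function of $(c,\varepsilon)$ and the remaining scenarios. Let $\mathcal Q_I$ be the family of cubes of level $j$ that contain a point of $X$ within distance $M\sqrt{u_j}$ of $x^I$. This family has at most $(2M\sqrt\kappa+2)^n$ members and is independent of $(\xi_i)_{i\in I}$. By Lemma 1, the variable

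$$
W=\sum_I\sum_{Q\in\mathcal Q_I}\prod_{i\in I}a_Q(\xi_i)
$$

satisfies

$$
\mathbb EW\le(2M\sqrt\kappa+2)^n(S\Gamma_04^{-j})^q\le(2M\sqrt\kappa+2)^n(b/3)^q.
$$

On $\mathcal G$ we have $f(x^I)\le\operatorname{val}(\varepsilon)$ and $V_t(x^I)\le\varepsilon+q/S$. So $x^I\in N(u_j)$. By (8), a cube $Q$ meeting $N(u_j)$ then belongs to every $\mathcal Q_I$.

If such a cube violates part 2, then $\sum_ia_Q(\xi_i)>2b$. Since $0\le a_Q\le1$, summing over the entries of $I$ one at a time gives $W\ge(2b-q)^q\ge b^q$. By Markov's inequality, the probability that $\mathcal G$ holds and part 2 fails at level $j$ is at most

$$
(2M\sqrt\kappa+2)^n\,3^{1-u_jS/16}.
$$

The sum of these bounds over all $j$ with $u_jS\ge H$ is at most $CM^n3^{-H/16}$. This is below $\eta/2$ for a suitable $H\le C\log(1/\eta)$. □

*Proof of Theorem 1.* Assume that (2) is feasible and that the conclusions of Lemma 4 hold. All cuts are valid, so every iterate has $f(x)\le\operatorname{val}(\varepsilon)$. An iterate that generates a cut has *class* $j\ge0$ if

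$$
u_j/4<V_t(x)-\varepsilon\le u_j.
$$

Such an iterate lies in $N(u_j)$.

Let $u_jS\ge H$. Suppose that two iterates $\hat x,x$ of class $j$, in this order, lie in one cube $Q$ of level $j$. Then $x$ satisfies the cut generated at $\hat x$, and Lemma 1 gives

$$
V_t(x)\le V_t^{\hat x}(x)+A(Q)\le\varepsilon+u_j/8.
$$

This contradicts the class of $x$. Hence class $j$ contains at most $(M\sqrt\kappa+2)^n\le C\eta^{-n}$ iterates. If $\delta\ge H/S$, only classes with $u_j>\delta$ occur, and there are at most $C\log(2/\delta)$ of them. This proves part 1.

Let now $t=\infty$ and $\delta=0$. If $\kappa S<H$, there are only $K^S\le\eta^{-C}$ possible cuts. Otherwise let $J$ be the last index with $u_JS\ge H$. Since $H\ge\kappa$, we have $J\le\log_4S$. The classes $j<J$ therefore contribute at most $C\eta^{-n}\log S$ cuts.

All other iterates that generate cuts lie in $N(u_J)$. For $t=\infty$ the function $a_Q$ takes only the values 0 and 1. In a cube $Q$ of level $J$ meeting $N(u_J)$, at most $u_JS/8<H/2$ scenarios have $a_Q(\xi_i)=1$.

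Suppose that two iterates $\hat x,x\in Q$, in this order, select the same indices $\hat k_i$ for these scenarios. Applying (5) to the remaining scenarios gives $V_\infty(x)=V_\infty^{\hat x}(x)\le\varepsilon$, so $x$ generates no cut. Each cube thus accounts for at most $K^{H/2}$ further cuts, and all cubes together for at most $\eta^{-C}$. The last iterate is feasible and solves a relaxation, so it is optimal. □

*Proof of Theorem 4.* By Lemma 2, $U$ is never below the optimal value. So the cubes containing an optimal solution $x$ are retained. Every point found in step 3 is feasible. When $I$ is the set of ambiguous scenarios satisfied by $x$, the point found costs at most $f(x)$. This proves correctness.

For the running time, note that Assumption 1 holds with $L=1$. Infeasibility is detected in $O(S)$ operations. So assume feasibility and the conclusions of Lemma 4, applied with $\eta/3$. If $\kappa S<H$, the whole algorithm takes at most $CS^{n/2+2}2^S\le\eta^{-C}$ operations. Otherwise define $J$ as in the previous proof.

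We claim that every retained cube of level $j\le J$ meets $N(u_j)$. This is clear for $j=0$. Assume it for $j-1$, and let $Q$ be examined at level $j$, with parent $Q'$. Every scenario ambiguous for $Q$ has $a_{Q'}(\xi_i)=1$. Since $\Delta\le2\cdot4^{-j}S$ and $\kappa\ge4n$,

$$
e_Q\le A(Q')+2n4^{-j}\le u_{j-1}/8+u_j/2=u_j.
$$

After the update at level $j$ we have $U\le\operatorname{val}(\varepsilon-u_j)$. Indeed, let $x$ be optimal at level $\varepsilon-u_j$, if such a point exists. If $x$ lies in a cube examined at level $j$, use part 2 of Lemma 2. Otherwise it lies in a cube $Q''$ discarded earlier, and then $U<\underline f_{Q''}\le f(x)$. Part 1 of Lemma 2 now shows that every cube retained at level $j$ contains a point of $N(u_j)$. This proves the claim.

From $u_{J+1}S<H$ we get $4^{-J}S<H$. Hence the levels after $J$ multiply the number of cubes by at most $H^{n/2}$. So at most $\eta^{-C}$ cubes are examined at any level. Each final cube lies in a retained cube of level $J$, and so has fewer than $H/2$ ambiguous scenarios.

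An empirical distribution function on the line deviates from the true one by more than $s$ in the uniform norm with probability at most $2e^{-2Ss^2}$ [19]. The marginal densities are bounded. Thus, with probability at least $1-\eta/3$, every interval of length $2^{-j}\ge S^{-1/2}$ contains at most $CH2^{-j}S$ of the values $\xi_i^k$.

For each cube we store $d$ and, for each $k$, the sorted list of scenarios for which $k$ is active. The data of a subcube are obtained by scanning the lists of its parent. A cube of level $j$ therefore costs $O(H2^{-j}S)$ operations for the lists and $O(H^24^j)$ for (6). These bounds sum to $O(H^2S)$ over $j\le\log_4S$. In step 3 the lists have length $O(H\sqrt S)$, so each cube costs $O(2^{H/2}H^2S)$.

Finally, bucket sorting with $S$ equal buckets has expected cost $O(S)$. Indeed, bounded densities make the expected sum of squared bucket sizes $O(S)$. Its cost is therefore $O(S/\eta)$ with probability at least $1-\eta/3$. The total is at most $\eta^{-C}S$. □

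### B.2 Lower bounds

Let Assumption 2 hold. Since $f$ is increasing and $\bar x$ is interior, $F(\bar x)=1-\varepsilon$. Replacing $f$ by $(f-f(\bar x))/\lambda$, we may assume $f(\bar x)=0$ and $\lambda=1$. Let $\mathbb P_S$ and $F_S$ be the empirical measure and its distribution function. Put

$$
\rho=\Big(\frac{\log S}S\Big)^{1/3},\quad \alpha=\mathbf 1^\top\nabla F(\bar x),\quad D=1-\varepsilon-F+f,\quad Z=F-F_S,\quad\bar Z=Z(\bar x).
$$

Then $\alpha>0$, $D(\bar x)=0$ and $\nabla D(\bar x)=0$.

The differences of two lower orthants form a class of finite VC dimension. By the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1], with probability tending to one all sets $B$ in this class satisfy

$$
|\mathbb P_S(B)-\mathbb P(B)|\le C\Big(\sqrt{\mathbb P(B)\rho^3}+\rho^3\Big). \tag{9}
$$

By Chebyshev's inequality, also $|\bar Z|\le\rho^{3/2}$ with probability tending to one. We work on these two events and take $S$ large. All estimates below are uniform on them.

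**Lemma 5.** *Let $t=t_S\to\infty$, where $t=\infty$ is allowed. Let $0\le\delta=\delta_S\to0$, and put $\omega=\rho^2+t^{-2}$.*

1. *For every $\beta>0$ there is $C_\beta$ such that, on a fixed neighborhood of $\bar x$,*
$$
\big|V_t(x)-\big(\varepsilon+\bar Z-\alpha/t-f(x)+D(x)\big)\big|\le\beta|x-\bar x|^2+C_\beta\,\omega. \tag{10}
$$
2. *Every $x\in X$ with $V_t(x)\le\varepsilon+\delta$ satisfies*
$$
f(x)\ge\bar Z-\alpha/t-2\delta-C\omega. \tag{11}
$$

*Proof.* For any $y\in\mathbb R^n$, the symmetric difference of the lower orthants at $y$ and $\bar x$ has probability at most $F(y\vee\bar x)-F(y\wedge\bar x)\le C|y-\bar x|$. So (9) gives

$$
|Z(y)-\bar Z|\le C\big(\rho^{3/2}|y-\bar x|^{1/2}+\rho^3\big).
$$

For $x$ near $\bar x$ and all $s\ge0$ we have $F(x+s\mathbf 1)=F(x)+\alpha s+O(|x-\bar x|s+s^2)$. This follows from Taylor's formula for small $s$ and from boundedness of $F$ otherwise. We insert both estimates into

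$$
V_t(x)=\int\big(1-F_S(x+s\mathbf 1)\big)\,\pi_t(ds). \tag{12}
$$

By Jensen's inequality, the left-hand side of (10) is at most

$$
C\Big(|x-\bar x|/t+t^{-2}+\rho^{3/2}(|x-\bar x|+1/t)^{1/2}+\rho^3\Big).
$$

Young's inequality yields (10).

For part 2 it suffices to consider points with $f(x)\le\bar Z$. These converge to $\bar x$ uniformly as $S\to\infty$. Indeed, (12) gives

$$
\pi_t([0,s])\big(1-F_S(x+s\mathbf 1)\big)\le\varepsilon+\delta\quad\text{for each } s>0.
$$

So any cluster point $x'$ has $f(x')\le0$ and $F(x'+2s\mathbf 1)\ge1-\varepsilon$ for all $s>0$. By right continuity $x'$ is feasible for (1), and by uniqueness $x'=\bar x$.

By the second-order condition and Finsler's lemma [4, Lemma 1.25], the Hessian of $D+Cf^2$ at $\bar x$ is positive definite for large $C$. Hence $D(x)\ge\beta|x-\bar x|^2-Cf(x)^2$ near $\bar x$ for some $\beta>0$. Now (10) gives

$$
f(x)+Cf(x)^2\ge b:=\bar Z-\alpha/t-\delta-C_\beta\omega.
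$$

Since $f(x)\to0$, either $f(x)\ge b$ or $|f(x)|\le2|b|$. In both cases $f(x)\ge b-4Cb^2$. As $b^2=O(\omega+\delta^2)$, this proves (11). □

*Proof of Theorem 2.* We have $\omega=o(1/t)$ for both parameters $t/2$ and $t$. For a small constant $\theta>0$ put

$$
f_Y=\bar Z-\frac{3\alpha}{2t},\qquad Y=\{y:\ f(y)=f_Y,\ |y-\bar x|\le\theta t^{-1/2}\}.
$$

Since $D(y)=O(|y-\bar x|^2)$, estimate (10) allows us to choose $\theta$ so that

$$
V_{t/2}(y)\le\varepsilon\quad\text{and}\quad V_t(y)\le\varepsilon+\alpha/t\qquad\text{for all }y\in Y. \tag{13}
$$

The partial derivatives of $f$ are positive and $f_Y=o(t^{-1/2})$. By the intermediate value theorem, the projection of $Y$ onto the first $n-1$ coordinates contains a cube with side $\gamma t^{-1/2}$.

*Every point of $Y$ is removed in stage $t$.* By (13), $Y$ satisfies all cuts of the earlier stages. So the earlier master problems are feasible, with values at most $f_Y$. By (11), every point that passes the stopping test of stage $t$ has

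$$
f(x)\ge\bar Z-\alpha/t-o(1/t)>f_Y.
$$

This includes all points with $V_\infty(x)\le\varepsilon$. Hence the algorithm reaches stage $t$, and this stage cannot end while a point of $Y$ is feasible for the master problem.

*One cut removes a set of diameter $O(1/t)$.* Apply (11) to the last iterate of stage $t/2$. The master values do not decrease, so every iterate $\hat x$ of stage $t$ satisfies

$$
f(\hat x)\ge\bar Z-2\alpha/t-o(1/t)\ge f_Y-\alpha/t. \tag{14}
$$

Let $\Lambda$ be a large constant, let $y\in Y$, and suppose that $\hat x_k>y_k+\Lambda/t$ for some $k$. Consider

$$
B=\{\xi:\ y_k+1/t<\xi^k\le y_k+\Lambda/t,\ \ \xi^l\le y_l\text{ for }l\ne k\}.
$$

Then $\mathbb P(B)=(\Lambda-1)(\partial_kF(\bar x)+o(1))/t$. Since $\rho^3=o(1/t)$, estimate (9) shows that $\mathbb P_S(B)\ge2\alpha/t$ if $\Lambda$ is large enough.

A scenario in $B$ contributes at least $1-e^{-1}>\frac12$ to $SV_t(y)$. It satisfies constraint $k$ at $\hat x$. So in the cut (3) generated at $\hat x$, it is either absent or represented by a constraint $l\ne k$, which holds at $y$. Its contribution to the cut at $y$ is thus at most zero. Every other scenario contributes no more to the cut than to $V_t(y)$. By (13), the left-hand side of the cut at $y$ is at most

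$$
V_t(y)-\tfrac12\mathbb P_S(B)\le\varepsilon.
$$

Consequently, the cut at $\hat x$ can remove $y$ only if $\hat x\le y':=y+(\Lambda/t)\mathbf 1$. In that case the positivity of $\nabla f$ and (14) give

$$
\gamma|y'-\hat x|\le f(y')-f(\hat x)\le C/t.
$$

So $|y-\hat x|\le C/t$. Comparing the volumes of projections shows that removing all of $Y$ takes at least $\gamma t^{(n-1)/2}$ cuts. □

*Proof of Theorem 3.* On $X$ we have $F(x)=\prod_kx_k^2$. By the inequality of arithmetic and geometric means, $\bar x$ is the unique solution of (1). Write $p=1-\varepsilon$ and $x_k=\bar x_k(1+z_k)$. After the normalization above,

$$
f=2p\,\mathbf 1^\top z,\qquad D=p\big(\|z\|_2^2-2(\mathbf 1^\top z)^2\big)+O(|z|^3). \tag{15}
$$

In particular, Assumption 2 holds. We use Lemma 5 with $t=\infty$ and $\delta=0$.

Let $m=\lfloor n/2\rfloor$. Choose a largest set $\Theta\subset\{-1,1\}^m$ whose Hamming distances all exceed $\sqrt m/2$, and put $B_n=|\Theta|$. By maximality,

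$$
2^m\ge B_n\ge2^m\Big/\sum_{h\le\sqrt m/2}\binom mh=2^{n/2-o(n)}.
$$

Let $r$ range over the powers of $1/8$ in $[\rho\log S,1/\log S]$. There are $(\frac19-o(1))\log_2S$ such values. For each $r$ and each $\theta\in\Theta$ put

$$
w=r(\theta_1,-\theta_1,\dots,\theta_m,-\theta_m),
$$

with a zero appended if $n$ is odd. The corresponding *test point* $y$ has coordinates $z=w+\tau\mathbf 1$, where $2pn\tau=\bar Z-C_1\rho^2$. We take $C_1$ larger than the constant in (11). Then $f(y)=\bar Z-C_1\rho^2$ is below the optimal value of the sampled problem. So each test point must be removed by some cut.

It remains to show that no separable cut removes two test points. Let $y\ne y'$ correspond to $w,w'$ with radii $r\ge r'$. We have

$$
\|w\vee w'\|_2^2+\|w\wedge w'\|_2^2=\|w\|_2^2+\|w'\|_2^2,\qquad \mathbf 1^\top(w\vee w')=-\mathbf 1^\top(w\wedge w')=\tfrac12\|w-w'\|_1.
$$

Also $f(y\vee y')+f(y\wedge y')=2\bar Z-2C_1\rho^2$. Uniformly in the test points, $\rho$ and $\tau$ are $o(r)$, and $r\to0$. Since $\beta$ in (10) is arbitrary, (10) and (15) give

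$$
V_\infty(y\vee y')+V_\infty(y\wedge y')=2\varepsilon+p\big[\|w\|_2^2+\|w'\|_2^2-\|w-w'\|_1^2\big]+o(r^2). \tag{16}
$$

If $r'=r$ and the Hamming distance is $h$, the bracket equals $(4m-16h^2)r^2\le-r^2$. If $r'\le r/8$, it is at most $(\frac{65}{32}m-\frac{49}{16}m^2)r^2\le-r^2$. Hence (16) is below $2\varepsilon$ for large $S$.

The left-hand side $b(x)=\sum_kb_k(x_k)$ of a separable cut therefore satisfies

$$
b(y)+b(y')=b(y\vee y')+b(y\wedge y')\le V_\infty(y\vee y')+V_\infty(y\wedge y')<2\varepsilon.
$$

So at least one of $y,y'$ satisfies the cut. □
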